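# Instability of a self-adaptive inertial subgradient extragradient method under errors in the bifunction values

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inertial viscosity subgradient extragradient method of Xie, Cai and Tan converges strongly to a common solution of a pseudomonotone equilibrium problem and a fixed point problem. Its step size is computed from three values of the bifunction. We study how far this theorem extends when these values carry absolute errors, the subproblems are solved exactly, and the stopping test is omitted. For viscosity weights $\alpha_n=O(1/n)$, no positive tolerance suffices: on one quadratic problem in dimension three, errors below any prescribed positive sequence can cause divergence from suitable starting points. The other results assume standard continuity and boundedness properties of the bifunction. Errors bounded by a nonincreasing sequence $\{\eta_n\}\subset(0,1)$ can cause strong convergence to a non-solution if and only if $\sum 2^{-n}\log(1/\eta_n)<\infty$. Independent, identically distributed errors that are positive with positive probability make the iterates converge almost surely, in every Hilbert space, to a point that does not depend on the bifunction. Nonpositive errors of size $o(\alpha_n)$ are harmless.

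**Keywords:** Equilibrium problem; fixed point; self-adaptive step size; computational errors; viscosity method

**Mathematics Subject Classification:** 47H09; 47J25; 65K15

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$. The equilibrium problem for $f:\mathcal H\times\mathcal H\to\mathbb R$ asks for $x^*\in C$ with

$$f(x^*,y)\ge0\qquad\text{for all }y\in C.\tag{1}$$

Write $EP(f,C)$ for its solution set and $F(T)$ for the fixed point set of a nonexpansive mapping $T$. We are concerned with finding a point of $\Omega:=EP(f,C)\cap F(T)$.

Korpelevich's extragradient method [2] was carried over to (1) in [3,4], with step sizes that depend on Lipschitz-type constants of $f$. Yang and Liu [6] avoided this dependence in a method built on the half-space step of [5]. From the current point $u_n$ and the two proximal points $v_n,w_n$, they form

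$$B_n=f(u_n,w_n)-f(u_n,v_n)-f(v_n,w_n),\qquad D_n=\|u_n-v_n\|^2+\|w_n-v_n\|^2,\tag{2}$$

and replace the step size $\tau_n$ by $\min\{\tau_n,\mu D_n/(2B_n)\}$ when $B_n>0$.

Xie, Cai and Tan [1] combined this rule with inertia, a ratio $k$ between the two step sizes, and Moudafi's viscosity term [7] with a contraction $g$ and weights $\alpha_n$. Their Theorem 3.1 gives strong convergence to the point $p=P_\Omega g(p)$. Like the recent rate analysis of adaptive extragradient methods in [8], it assumes exact evaluations.

One would expect this theorem to survive small errors. Anchored proximal iterations tolerate summable errors [9] and errors of size $o(\alpha_n)$ [10]. Extragradient methods tolerate summable perturbations of the iterates [11], and they produce approximate solutions under small persistent errors [12]. However, $B_n$ is a difference of nearly cancelling values, and it is used as a denominator.

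In this paper we replace $B_n$ by $B_n+\varepsilon_n$ in the step size rule. Under the assumptions of Section 3, and with the stopping test omitted, we prove the following.

1. If $\alpha_n=O(1/n)$, no condition $|\varepsilon_n|\le\eta_n$ with all $\eta_n>0$ guarantees convergence (Theorem 4.1).
2. For nonincreasing $\{\eta_n\}\subset(0,1)$, that condition excludes strong convergence to a non-solution exactly when $\sum2^{-n}\log(1/\eta_n)=\infty$. For $\eta_n=\exp(-\gamma^n)$ the threshold is $\gamma=2$. For errors of this size with independent fair signs, it is $\gamma=\sqrt2$ (Theorem 3.3 and Corollary 4.1).
3. If the errors are independent, identically distributed and positive with positive probability, then the iterates converge almost surely to $q=P_{C\cap F(T)}g(q)$. This point depends neither on $f$ nor on the size of the errors (Theorem 3.2).
4. Nonpositive errors of size $o(\alpha_n)$ preserve convergence to $p$ (Theorem 3.1).

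The closest earlier work known to us concerns noisy minimization. There, noise can defeat line searches and shrink trust regions, and the remedy is a slack in the acceptance test [13,14]. The repair that follows from item 4 is that idea. Prescribed vanishing resolvent parameters in viscosity iterations are studied in [15], whereas here the algorithm itself drives the step size to zero. The series in item 2 has the form of Brjuno's small divisor condition [16]. We know of no earlier counterpart of items 1–3.

## 2. Preliminaries

A bifunction $f$ is *pseudomonotone* on $C$ if $f(x,y)\ge0$ implies $f(y,x)\le0$ for $x,y\in C$. It is of *Lipschitz type* if, for some $c>0$,

$$f(u,w)\le f(u,v)+f(v,w)+c\|u-v\|^2+c\|v-w\|^2\qquad(u,v,w\in\mathcal H).\tag{3}$$

Expanding the square shows that

$$x_j\rightharpoonup x\ \text{ and }\ \|x_j-x\|^2\to e\quad\Longrightarrow\quad\|x_j-y\|^2\to e+\|x-y\|^2\ \text{ for every }y.\tag{4}$$

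Three known lemmas will be used.

**Lemma 2.1 ([17]).** *If $T$ is nonexpansive, $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$, then $x\in F(T)$.*

**Lemma 2.2 ([9]).** *Let $d_n\ge0$ and $d_{n+1}\le(1-a_n)d_n+a_nb_n+s_n$, where $a_n\in[0,1]$, $\sum a_n=\infty$, $\limsup b_n\le0$, $s_n\ge0$ and $\sum s_n<\infty$. Then $d_n\to0$.*

**Lemma 2.3 ([18]).** *Let $\{t_n\},\{x_n\}$ be bounded and $t_{n+1}=\beta_nt_n+(1-\beta_n)x_n$, where $\beta_n\in[0,1]$ and $0<\liminf\beta_n\le\limsup\beta_n<1$. If $\limsup(\|x_{n+1}-x_n\|-\|t_{n+1}-t_n\|)\le0$, then $x_n-t_n\to0$.*

## 3. Main results

The problem data satisfy the following assumptions.

- **(A1)** For each $x\in\mathcal H$, $f(x,x)=0$ and $f(x,\cdot)$ is convex and bounded on bounded sets.
- **(A2)** $f$ is pseudomonotone on $C$ and satisfies (3). For $y\in C$, $f(\cdot,y)$ is sequentially weakly upper semicontinuous on $C$.
- **(A3)** $T:\mathcal H\to\mathcal H$ is nonexpansive, $g:\mathcal H\to\mathcal H$ is a $\rho$-contraction with $\rho\in[0,1)$, and $\Omega\ne\emptyset$.

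Weak upper semicontinuity is not listed in [1], but it is used in the proof of Theorem 3.1 there. The boundedness in (A1) is an addition. It is automatic in finite dimension and for variational inequalities.

By Minty's standard argument, $EP(f,C)$ is closed and convex. With $K:=C\cap F(T)$, there are therefore unique points

$$p=P_\Omega\,g(p),\qquad q=P_K\,g(q).$$

Since $\Omega\subset K$, either $q=p$ or $q\notin EP(f,C)$.

The parameters are as in [1], with the inertial rule of Remark 3.2 of that paper.

- **(C1)** $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$.
- **(C2)** $\beta_n\ge0$, $0<\liminf\beta_n\le\limsup\beta_n<1$, and $\lambda_n:=1-\alpha_n-\beta_n>0$.
- **(C3)** $\theta_n=\min\{\theta,\delta_n/\|t_n-t_{n-1}\|\}$, where $\theta\ge0$ and $0<\delta_n=o(\alpha_n)$. If $t_n=t_{n-1}$, then $\theta_n=\theta$.

Put $\bar\mu=(1+\mu)/2$, $\bar\delta=\sup\delta_n/\alpha_n$ and $\underline\lambda=\inf\lambda_n>0$.

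**Algorithm 1**

**Initialization.** Take $\tau_1>0$, $\mu\in(0,1)$, $k\in(0,1]$ and $t_0,t_1\in\mathcal H$.

**Step 1.** Put $u_n=t_n+\theta_n(t_n-t_{n-1})$ and
$$v_n=\arg\min_{y\in C}\{\tau_nf(u_n,y)+\tfrac12\|y-u_n\|^2\}.$$

**Step 2.** Take a subgradient $z_n$ of $f(u_n,\cdot)$ at $v_n$ with $u_n-\tau_nz_n-v_n\in N_C(v_n)$. Put $T_n=\{x:\langle u_n-\tau_nz_n-v_n,x-v_n\rangle\le0\}$ and
$$w_n=\arg\min_{y\in T_n}\{k\tau_nf(v_n,y)+\tfrac12\|y-u_n\|^2\}.$$

**Step 3.** Put $t_{n+1}=\alpha_ng(t_n)+\beta_nt_n+\lambda_nTw_n$ and, with the notation (2),

$$\tau_{n+1}=\begin{cases}\min\Big\{\tau_n,\dfrac{\mu D_n}{2(B_n+\varepsilon_n)}\Big\}&\text{if }u_n\ne v_n\text{ and }B_n+\varepsilon_n>0,\\[2mm] \tau_n&\text{otherwise.}\end{cases}\tag{5}$$

**Remark 3.1.** For $\varepsilon_n=0$ this is Algorithm 3 of [1], except that the latter stops when $u_n=v_n$. That equality does not imply $u_n\in F(T)$, so we continue with the step size unchanged. The number $\varepsilon_n$ is the combined error of the three values in (2). For instance, it arises when iteration $n$ uses $f-\varepsilon_n$ in place of $f$, which changes neither subproblem.

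**Lemma 3.1.** *The sequence $\{\tau_n\}$ is positive and nonincreasing. If $\varepsilon_n\le\eta$ with $\eta>0$, then*

$$\tau_{n+1}\ge\min\Big\{\tau_n,\frac{\mu}{4c},\frac{\mu D_n}{4\eta}\Big\}.\tag{6}$$

*If $\varepsilon_n\le0$, the last entry can be omitted. For all large $n$,*

$$2\tau_nB_n\le\bar\mu D_n+2\tau_1|\varepsilon_n|.\tag{7}$$

*Proof.* By (3), $B_n\le cD_n$. Together with (5), this gives all the assertions except (7). It also gives (7) if $\tau_n\to0$.

Otherwise $\tau_n/\tau_{n+1}\to1$. When $u_n\ne v_n$, rule (5) gives $2\tau_{n+1}(B_n+\varepsilon_n)\le\mu D_n$, and (7) follows. When $u_n=v_n$, we have $B_n=0$. ∎

The next lemma is essentially the computation in [1, Lemma 3.2], with $B_n$ retained.

**Lemma 3.2.** *If $u_n=v_n$, then $w_n=u_n$. For every $n$ and every $y\in C$,*

$$\|w_n-y\|^2\le\|u_n-y\|^2+2k\tau_nf(v_n,y)-k(D_n-2\tau_nB_n),\tag{8}$$

$$\|w_n-y\|^2\le\|u_n-y\|^2-D_n+2\tau_n\big(B_n+kf(v_n,y)+(1-k)f(v_n,w_n)\big).\tag{9}$$

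*Moreover, for every bounded set $\mathbb B$ there is $M>0$ such that*

$$f(v,y)\le M\|v-y\|\qquad(v\in C\cap\mathbb B,\ y\in\mathbb B).\tag{10}$$

*Proof.* For $y\in T_n\supset C$, the choice of $z_n$ gives

$$\tau_n\big(f(u_n,y)-f(u_n,v_n)\big)\ge\langle u_n-v_n,y-v_n\rangle.\tag{11}$$

If $u_n=v_n$, then $f(v_n,\cdot)\ge0$ on $T_n$, so $w_n=u_n$. Taking $y=w_n$ in (11) yields

$$\|u_n-w_n\|^2\ge D_n-2\tau_n\big(B_n+f(v_n,w_n)\big).$$

The optimality condition for $w_n$ gives

$$\|w_n-y\|^2\le\|u_n-y\|^2-\|u_n-w_n\|^2+2k\tau_n\big(f(v_n,y)-f(v_n,w_n)\big).$$

These two inequalities imply (9). If we first use $\|u_n-w_n\|^2\ge k\|u_n-w_n\|^2$, they imply (8).

For $v\in C$, pseudomonotonicity gives $f(v,p)\le0$. Hence (3) gives
$$f(v,y')\le f(p,y')+c\|v-p\|^2+c\|p-y'\|^2.$$
The right side is at most some $M>0$ when $v\in C\cap\mathbb B$ and $\operatorname{dist}(y',\mathbb B)\le1$. This proves (10) for $\|v-y\|\ge1$. For $0<\|v-y\|<1$, use convexity on the segment from $v$ to $y'=v+(y-v)/\|y-v\|$. ∎

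**Lemma 3.3.** *Suppose that $\|w_n-p\|^2\le\|u_n-p\|^2+M_0\alpha_n$ for all $n$, where $M_0\ge0$. Then $\{t_n\},\{u_n\},\{w_n\}$ are bounded, with bounds that depend on the step sizes and errors only through $M_0$. Put*

$$G_n(y)=2\langle g(y)-y,t_n-y\rangle-2(1-\rho)\|t_n-y\|^2.$$

*There is $\kappa>0$ such that, for large $n$ and uniformly for $y$ in bounded subsets of $F(T)$,*

$$\begin{aligned}\|t_{n+1}-y\|^2\le{}&\|t_n-y\|^2+\lambda_n\big(\|w_n-y\|^2-\|u_n-y\|^2\big)\\&-\kappa\|Tw_n-t_n\|^2+\alpha_nG_n(y)+o(\alpha_n).\end{aligned}\tag{12}$$

*Proof.* The function $\phi(x)=(1+\|x-p\|^2)^{1/2}$ is convex and 1-Lipschitz, and $\|u_n-t_n\|\le\delta_n$. Hence $\phi(Tw_n)\le\phi(t_n)+(M_0+\bar\delta)\alpha_n$, and

$$\phi(t_{n+1})\le(1-(1-\rho)\alpha_n)\phi(t_n)+\alpha_n\big(1+\|g(p)-p\|+M_0+\bar\delta\big).$$

Boundedness follows by induction.

Write $t_{n+1}=x_n+\alpha_n(g(t_n)-t_n)$, where $x_n=(1-\lambda_n)t_n+\lambda_nTw_n$. Choose $\kappa>0$ with $\lambda_n(1-\lambda_n)\ge2\kappa$ for large $n$. Then

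$$\|x_n-y\|^2\le(1-\lambda_n)\|t_n-y\|^2+\lambda_n\|w_n-y\|^2-2\kappa\|Tw_n-t_n\|^2.$$

The contraction property and Young's inequality give

$$2\alpha_n\langle g(t_n)-t_n,x_n-y\rangle\le\alpha_nG_n(y)+\kappa\|Tw_n-t_n\|^2+O(\alpha_n^2).$$

Expand $\|t_{n+1}-y\|^2$ and use $\|u_n-y\|^2=\|t_n-y\|^2+o(\alpha_n)$ to obtain (12). ∎

**Lemma 3.4.** *If $\inf\tau_n>0$ and $2\tau_nB_n\le\bar\mu D_n+o(\alpha_n)$, then $t_n\to p$.*

*Proof.* By (8) with $y=p$, Lemma 3.3 applies. For some $\kappa'>0$ and large $n$, it gives

$$\|t_{n+1}-p\|^2\le(1-2(1-\rho)\alpha_n)\|t_n-p\|^2+\alpha_nb_n,$$

$$b_n=2\langle g(p)-p,t_n-p\rangle-\frac{\kappa'}{\alpha_n}\big(D_n+\|Tw_n-t_n\|^2\big)+o(1).$$

Suppose that $b_n\ge b>0$ along a subsequence. We may assume that $t_n\rightharpoonup x$ along it. Since $D_n+\|Tw_n-t_n\|^2=O(\alpha_n)$ there, we have $v_n\rightharpoonup x$, and $x\in K$ by Lemma 2.1.

Along the same subsequence, (8) gives $\liminf f(v_n,y)\ge0$ for each $y\in C$. Hence $x\in\Omega$ by (A2), and $\langle g(p)-p,x-p\rangle\le0$. This contradicts $b_n\ge b$. Thus $\limsup b_n\le0$, and Lemma 2.2 applies. ∎

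The next lemma identifies the limit when the step sizes are summable over a certain set of iterations. It does not require $\sum\tau_n<\infty$.

**Lemma 3.5.** *Let $\eta>0$ and*

$$\mathcal E=\{n:\ u_n\ne v_n,\ \ 2\tau_n(B_n+\eta)>\bar\mu D_n\}.$$

*If $\sum_{n\in\mathcal E}\tau_n<\infty$, then $t_n\to q$ strongly.*

*Proof.* Put $\hat\tau_n=\tau_n$ if $u_n\ne v_n$, and $\hat\tau_n=0$ otherwise. By the first assertion of Lemma 3.2, (8) and (9) hold with $\hat\tau_n$ in place of $\tau_n$. In particular,

$$\|w_n-y\|^2\le\|u_n-y\|^2+2k\hat\tau_n\big(f(v_n,y)-\eta\big)\qquad(n\notin\mathcal E,\ y\in C).\tag{13}$$

*Step 1: $\hat\tau_n\to0$.* We may assume $\inf\tau_n>0$. Then $\mathcal E$ is finite, and Lemma 3.4 gives $u_n\to p$. By (13), $2k\eta\hat\tau_n\le\|u_n-p\|^2\to0$.

*Step 2: weak cluster points lie in $K$.* Since $B_n\le cD_n$, for large $n$ we have

$$\|w_n-y\|^2\le\|u_n-y\|^2+2k\hat\tau_nf(v_n,y)-\tfrac k2D_n\qquad(y\in C).\tag{14}$$

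With $y=p$, this and Lemma 3.3 show that $t_n,u_n,v_n,w_n$ are bounded. Take $y=P_Cu_n$ in (9). Since $D_n\ge\|u_n-P_Cu_n\|^2$, bound (10) gives
$$\|w_n-P_Cu_n\|^2=O(\hat\tau_n)\to0.$$

Consequently $t_{n+1}=\beta_nt_n+(1-\beta_n)x_n$, where $x_n-Tw_n\to0$ and $x_n-TP_Ct_n\to0$. As $TP_C$ is nonexpansive, Lemma 2.3 gives $Tw_n-t_n\to0$. By (14),

$$\tfrac k2D_n\le\|u_n-p\|^2-\|Tw_n-p\|^2\to0.$$

Thus $v_n-t_n\to0$ and $t_n-Tt_n\to0$, and the claim follows from Lemma 2.1.

Fix a closed ball $\mathbb B$ containing $q$ and all $t_n$, $v_n$ and $P_Kt_n$. Put $\sigma_n=2k\lambda_n\hat\tau_n$ for $n\notin\mathcal E$, and $\sigma_n=0$ for $n\in\mathcal E$. In (12), use (13) outside $\mathcal E$ and (14) on $\mathcal E$. For large $n$, uniformly in $y\in K\cap\mathbb B$, we obtain

$$\|t_{n+1}-y\|^2\le\|t_n-y\|^2+\sigma_n\big(f(v_n,y)-\eta\big)+\alpha_nG_n(y)+o(\alpha_n)+s_n,\tag{15}$$

where $s_n\ge0$ and $\sum s_n<\infty$. Let $M_1>0$ be an upper bound for all these $f(v_n,y)$ and $G_n(y)$.

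*Step 3: $\operatorname{dist}(t_n,K)\to0$.* Call $e$ a *defect* if $t_{n_j}\rightharpoonup x$ and $\|t_{n_j}-x\|^2\to e$ for some $x$ and some $n_j\to\infty$. Let $E$ be the supremum of all defects. By Step 2, it suffices to prove $E=0$.

Suppose $E>0$. Put $\gamma=\min\{\eta/2,(1-\rho)E\}$ and take a small $h\in(0,\gamma)$. Choose $\{n_j\}$ with defect at least $E-h^2$. Let $m_j<n_j$ be the largest index with
$$\sum_{n=m_j}^{n_j-1}(\alpha_n+\sigma_n)\ge h.$$
Then $m_j\to\infty$, and these sums tend to $h$. Passing to a subsequence, we may assume $t_{m_j}\rightharpoonup y\in K\cap\mathbb B$ and $\lim\|t_{m_j}-y\|^2\le E$.

Consider indices $l_j\in[m_j,n_j]$ such that, along a further subsequence, $t_{l_j}\rightharpoonup y'$ with defect $e'$. Sum (15) from $m_j$ to $l_j-1$ with the point $y$, and from $l_j$ to $n_j-1$ with the point $y'$. By (4),

$$e'+\|y'-y\|^2\le E+M_1h,\qquad E-h^2\le e'+M_1h.$$

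Hence $\|y'-y\|=O(\sqrt h)$ and $e'\ge E-O(h)$, with constants independent of $h$ and of the chosen indices. By (A2), (10) and (4),

$$\limsup f(v_{l_j},y)\le f(y',y)\le O(\sqrt h),\qquad \lim G_{l_j}(y)\le-2(1-\rho)E+O(\sqrt h).$$

Every choice of indices $l_j$ has a subsequence of this kind. So if $h$ is small enough, then for all large $j$ and all $n\in[m_j,n_j]$,

$$f(v_n,y)-\eta\le-\gamma,\qquad G_n(y)\le-\gamma.$$

Summing (15) from $m_j$ to $n_j-1$ now gives
$$E-h^2\le\lim\|t_{n_j}-y\|^2\le E-\gamma h,$$
which contradicts $h<\gamma$.

*Step 4: convergence.* Put $\Delta_n=\operatorname{dist}(t_n,K)$. By Steps 2 and 3 and (10), we have $\limsup f(v_n,P_Kt_n)\le0$ and $G_n(P_Kt_n)\to0$. Thus (15) with $y=P_Kt_n$ gives, for large $n$,

$$\Delta_{n+1}^2\le\Delta_n^2-\tfrac\eta2\sigma_n+o(\alpha_n)+s_n.$$

Add $2M_1/\eta$ times this inequality to (15) with $y=q$. The resulting coefficient of $\sigma_n$ is nonpositive. Put $V_n=\|t_n-q\|^2+(2M_1/\eta)\Delta_n^2$. Since $\Delta_n\to0$,

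$$V_{n+1}\le(1-2(1-\rho)\alpha_n)V_n+\alpha_n\big(2\langle g(q)-q,t_n-q\rangle+o(1)\big)+(1+2M_1/\eta)s_n.$$

By Step 2 and the definition of $q$, we have $\limsup\langle g(q)-q,t_n-q\rangle\le0$. Lemma 2.2 gives $V_n\to0$. ∎

For the next lemma and Theorem 3.3, fix indices $1\le n_1<n_2<\cdots$ and a nonincreasing sequence $\{\eta_j\}\subset(0,1)$. The main case is $n_j=j$. Put

$$b_j=\log(1/\eta_j),\qquad S=\sum_{j\ge1}2^{-j}b_j,\qquad Q=\sum_{j\ge1}2^{1-j}n_j.$$

**Lemma 3.6.** *Let $S<\infty$ and $\varepsilon_{n_j}\ge\eta_j$ for all $j$. Suppose that, for some $\Lambda>0$ and all $n$,*

$$D_n\le\Lambda\tau_n^2,\qquad B_n\ge-\tfrac12\Lambda\tau_n,\qquad\Lambda\tau_1\le e^{-S-2}.\tag{16}$$

*If $u_n\ne v_n$ for all $n<N$, then $\sum_{n\le N}\tau_n\le Q\tau_1$.*

*Proof.* Put $X_j=2^j+\sum_{i\ge j}2^{j-i-1}b_i$. Then $X_1=S+2$ and $X_{j+1}=2X_j-b_j$. Since $\{b_j\}$ is nondecreasing, $X_j\ge2+b_j$.

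Suppose that $n_j<N$ and $\Lambda\tau_{n_j}\le e^{-X_j}$. The latter inequality holds for $j=1$. Then $\Lambda\tau_{n_j}\le\eta_j/2$, so $B_{n_j}+\varepsilon_{n_j}\ge\eta_j/2$. By (5),

$$\tau_{n_j+1}\le\Lambda\tau_{n_j}^2/\eta_j\le\tau_{n_j}/2.$$

The first of these inequalities gives $\Lambda\tau_{n_{j+1}}\le e^{-X_{j+1}}$, which continues the induction. With $n_0=0$, the second gives $\tau_n\le2^{1-j}\tau_1$ for $n_{j-1}<n\le\min\{n_j,N\}$. Summing proves the lemma. ∎

**Theorem 3.1.** *Assume (A1)–(A3) and (C1)–(C3). If $\varepsilon_n=o(\alpha_n)$ and $\varepsilon_n\le0$ for all large $n$, then $t_n\to p$ strongly.*

*Proof.* Lemma 3.1 gives both hypotheses of Lemma 3.4. ∎

**Theorem 3.2.** *Assume (A1)–(A3) and (C1)–(C3). Let the errors be random, and let $\{\mathcal F_n\}$ be a filtration for which $\tau_n,u_n,v_n,B_n,D_n$ are $\mathcal F_n$-measurable. Suppose that there are $\eta,\pi_0>0$ with*

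$$\mathbb P(\varepsilon_n\ge\eta\mid\mathcal F_n)\ge\pi_0\qquad\text{for all }n.$$

*Then, for every choice of $t_0,t_1,\tau_1$, almost surely $t_n\to q$ strongly. This applies in particular to identically distributed errors, each independent of the past, with $\mathbb P(\varepsilon_1>0)>0$.*

*Proof.* Let $\mathcal E$ be as in Lemma 3.5. If $n\in\mathcal E$ and $\varepsilon_n\ge\eta$, then (5) gives $\tau_{n+1}\le(\mu/\bar\mu)\tau_n$. Hence

$$\mathbb E[\tau_n-\tau_{n+1}\mid\mathcal F_n]\ge\pi_0(1-\mu/\bar\mu)\,\tau_n\mathbf 1_{\{n\in\mathcal E\}}.$$

Taking expectations and summing gives
$$\mathbb E\sum_{n\in\mathcal E}\tau_n\le\frac{\tau_1}{\pi_0(1-\mu/\bar\mu)}.$$
Thus Lemma 3.5 applies almost surely. ∎

**Theorem 3.3.** *Assume (A1)–(A3) and (C1)–(C3).*

*(i) Let $S=\infty$. Suppose that $\varepsilon_n\to0$, that $\varepsilon_{n_j}\le\eta_j$ for all $j$, and that $\varepsilon_n\le0$ at all other indices. Then $\liminf\|u_n-v_n\|/\tau_n=0$. If $\{t_n\}$ converges strongly, its limit lies in $\Omega$.*

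*(ii) Let $S,Q<\infty$, $C=\mathcal H$ and $\varepsilon_{n_j}\ge\eta_j$ for all $j$. For any $t_0,t_1$ and all sufficiently small $\tau_1$, either $u_n=v_n$ for some $n$, or $t_n\to q$ strongly.*

*Proof.* (i) Suppose that $\|u_n-v_n\|\ge r\tau_n$ for some $r>0$ and all large $n$.

*Case 1: $\tau_n\to0$.* By Lemma 3.1, the step size eventually changes only at the indices $n_j$. Put $x_j=-\log(\mu r^2\tau_{n_j}/4)$. This sequence is nondecreasing and tends to infinity. For large $j$, (6) gives

$$x_{j+1}\le\max\{x_j,\,2x_j-b_j\}.$$

If $x_j\le b_j$ for one such $j$, then $x_{j+1}=x_j\le b_{j+1}$, and the sequence stays constant, which is impossible. Hence $x_j>b_j>0$ for all large $j$, and

$$2^{-j-1}x_{j+1}\le2^{-j}x_j-2^{-j-1}b_j.$$

Summing contradicts $S=\infty$.

*Case 2: $\inf\tau_n>0$.* Now $D_n$ is eventually bounded away from zero. By (7) and (8), there is $\gamma>0$ with $\|w_n-p\|^2\le\|u_n-p\|^2-\gamma$ for large $n$. By Lemma 3.3, $\|t_n-p\|^2$ then eventually decreases by at least $\underline\lambda\gamma/2$ at each step, which is impossible. This proves the first assertion.

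Now let $t_n\to x$. Then $u_n\to x$ and $Tw_n\to x$. By (7) and (8),

$$k(1-\bar\mu)D_n\le\|u_n-p\|^2-\|Tw_n-p\|^2+o(1)\to0.$$

So $v_n,w_n\to x$ and $x\in K$. For $y\in C$, (3) and (11) give

$$f(v_n,y)+c\|u_n-v_n\|^2+c\|v_n-y\|^2\ge\tau_n^{-1}\langle u_n-v_n,y-v_n\rangle.$$

Pass to a subsequence with $\|u_n-v_n\|/\tau_n\to0$. By (A2), $f(x,y)+c\|x-y\|^2\ge0$. Replace $y$ by $x+s(y-x)$, use convexity, divide by $s$ and let $s\downarrow0$. This gives $f(x,y)\ge0$, so $x\in\Omega$.

(ii) Let $\tau_1\le1/(4c)$. Then $D_n-2\tau_nB_n\ge D_n/2$. By (8) and Lemma 3.3 with $M_0=0$, all iterates lie in a ball independent of $\tau_1$. Let $M$ be the constant in (10) for this ball. Since $C=\mathcal H$, we may take $y=u_n$ in (8), which gives

$$\tfrac12D_n\le D_n-2\tau_nB_n\le2M\tau_n\sqrt{D_n}.$$

Hence $D_n\le16M^2\tau_n^2$ and $B_n\ge-M^2\tau_n/2$. So (16) holds with $\Lambda=16M^2$ when $\tau_1$ is small. If $u_n\ne v_n$ for all $n$, Lemma 3.6 gives $\sum\tau_n<\infty$, and Lemma 3.5 applies. ∎

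**Remark 3.2.** Theorem 3.1 gives a repair of the kind used in [13,14]. If $|\varepsilon_n|\le\eta_n=o(\alpha_n)$ for large $n$, subtract $\eta_n$ from the computed value of $B_n$ before applying (5). The resulting errors are eventually nonpositive, and strong convergence to $p$ is restored.

## 4. Examples

Throughout this section, $\tau_1,\mu,k$ and the parameters in (C1)–(C3) are arbitrary but fixed. We say that a run has a *false limit* if $\{t_n\}$ converges strongly to a point outside $\Omega$.

**Example 4.1.** Let $\mathcal H=C=\mathbb R$, $T=I$ and $f(x,y)=\nu(|y|-|x|)$ with $\nu>0$. Put $R=2\bar\delta+2$, $g\equiv R$ and $t_0=t_1=R$. Then (A1)–(A3) hold, $\Omega=\{0\}$ and $q=R$. Both subproblems are soft thresholdings, so

$$B_n=0,\qquad D_n\le2\nu^2\tau_n^2,\qquad|w_n-u_n|\le\nu\tau_n.$$

Also, $u_n=v_n$ only if $u_n=0$.

Let $S,Q<\infty$ and $\varepsilon_{n_j}\ge\eta_j$. Take $\nu$ so small that

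$$2\nu^2\tau_1\le e^{-S-2},\qquad\nu Q\tau_1\le1.\tag{17}$$

We have $|t_{n+1}-R|\le(1-\alpha_n)|t_n-R|+\alpha_n\bar\delta+\nu\tau_n$. If $u_n\ne0$ for $n<N$, Lemma 3.6 with $\Lambda=2\nu^2$ gives $|t_N-R|\le\bar\delta+1$, and therefore $u_N\ge1$. By induction, $u_n\ne v_n$ for all $n$. Lemmas 3.6 and 3.5 show that the run has the false limit $R$.

**Corollary 4.1.** *Consider all problems satisfying (A1)–(A3) and all starting points.*

*(i) Let $\{\eta_n\}\subset(0,1)$ be nonincreasing. Some run with $|\varepsilon_n|\le\eta_n$ has a false limit if and only if*

$$\sum_{n\ge1}2^{-n}\log(1/\eta_n)<\infty.$$

*(ii) Let $\gamma>1$ and $\varepsilon_n=\pm\exp(-\gamma^n)$, with independent fair signs. A false limit has positive probability for some problem and starting points if and only if $\gamma<\sqrt2$.*

*Proof.* (i) Take $n_j=j$. If the series diverges, then $\eta_n\to0$ and Theorem 3.3(i) applies. If it converges, use Example 4.1 with $\varepsilon_n=\eta_n$.

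(ii) Let $n_j$ be the index of the $j$th plus sign, and put $\eta_j=\varepsilon_{n_j}$. Then $S=\sum2^{-j}\gamma^{n_j}$, and $n_j-2j$ is a nondegenerate random walk with mean zero.

Almost surely $n_j\ge2j$ infinitely often. So $S=\infty$ when $\gamma\ge\sqrt2$, and Theorem 3.3(i) applies.

Almost surely $n_j/j\to2$. So $S,Q<\infty$ when $\gamma<\sqrt2$, and the probability of (17) tends to one as $\nu\to0$. ∎

Smaller errors cannot create a false limit, but they can still prevent convergence. In the next example, the contraction carries the iterates across the solution set. Near a crossing, $D_n$ can be made so small that an arbitrarily small error resets the step size.

**Example 4.2.** Assume $\alpha_n\le a/n$. For a small $\nu\in(0,1)$, let $\mathcal H=C=\mathbb R\times\mathbb C$ with the Euclidean norm $\|(h,\zeta)\|^2=h^2+|\zeta|^2/\nu$. Let $T=I$ and

$$f\big((h,\zeta),(h',\zeta')\big)=\tfrac12(h'^2-h^2),$$

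$$g(h,\zeta)=\Big(1-\tfrac75\operatorname{Im}\zeta,\ \ \zeta+\nu\big[\tfrac75(1-h)-(1-i)\zeta\big]\Big).$$

The choice of $g$ is modelled on the classical second-order Butterworth filter, whose gain is at most one although its step response overshoots.

Let $L$ be the linear part of $g$. For $x=(h,\zeta)$,

$$\|x\|^2-\|Lx\|^2=\big(h+\tfrac75\operatorname{Re}\zeta\big)^2+\tfrac1{25}|\zeta|^2-\nu\big|\tfrac75h+(1-i)\zeta\big|^2.$$

This form is positive definite for small $\nu$, so $g$ is a contraction. Thus (A1)–(A3) hold, with $\Omega=\{h=0\}$ and $q=g(q)=(1,0)$.

Write $t_n=(h_n,\zeta_n)$ and $u_n=(\tilde h_n,\tilde\zeta_n)$. Then

$$v_n=\Big(\frac{\tilde h_n}{1+\tau_n},\tilde\zeta_n\Big),\qquad w_n=\Big(\frac{\tilde h_n}{1+k\tau_n},\tilde\zeta_n\Big).$$

Hence $B_n=0$ and $D_n\le2\tilde h_n^2$, and $u_n=v_n$ exactly when $\tilde h_n=0$.

**Lemma 4.1.** *If $\nu$ is small enough in terms of $a$ and $\underline\lambda$, the following holds. Given $m\ge1$ and $\tau^+>0$, there are an interval $[\tau',\tau'']\subset(0,\tau^+]$ and integers $m<l\le N$ with the property below.*

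*Take any $t_0=t_1$ in the unit ball and any positive steps $\tau_1,\dots,\tau_m$. Use a constant step $\tau\in[\tau',\tau'']$ for $n>m$. Then $\|t_l-q\|\le1/m$, and $\Phi(\tau):=\min_{l\le n\le N}\tilde h_n$ is continuous with $\Phi(\tau'')<0<\Phi(\tau')$.*

*Proof.* The function $Z(s)=\frac7{10}(1+i)(1-e^{-(1-i)s})$ solves $Z'=\frac75-(1-i)Z$ with $Z(0)=0$. It satisfies $|Z|\le2$ on $[0,\infty)$, and

$$\tfrac75\operatorname{Im}Z(\pi)=0.98(1+e^{-\pi})>1.02.$$

Fix $d\in(0,1)$ with $\frac75\operatorname{Im}Z\ge1.02$ on $[\pi-d,\pi]$. Put $A=2a(3+12a)/\underline\lambda$, and require

$$2\sqrt\nu+\tfrac75\nu A<\tfrac1{200},\qquad d/\nu>1300.\tag{18}$$

By (C3), $u_n$ depends continuously on $(t_{n-1},t_n)$, so $\Phi$ is continuous. Since $\|w_n-p\|\le\|u_n-p\|$, Lemma 3.3 bounds all the runs under consideration uniformly.

Put $\omega=k\tau/(1+k\tau)$. For $n>m$ we have $\|w_n-q\|\le\|u_n-q\|+\omega$, and hence

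$$\|t_{n+1}-q\|\le(1-(1-\rho)\alpha_n)\|t_n-q\|+\delta_n+\omega.$$

By Lemma 2.2, there is a sequence $r_n\to0$, independent of $\tau$ and of the run, such that

$$\|t_n-q\|\le r_n+n\omega\qquad(n>m).\tag{19}$$

Choose $l>m$ with $r_n+\delta_n\le1/(4m)$ for $n\ge l$. Then $\|t_l-q\|\le1/m$ for all small $\tau$. Once $N$ is fixed, (19) also gives $\Phi(\tau)>0$ whenever $N\omega\le1/2$.

It therefore suffices to find, for every sufficiently small $\tau$, an $N$ independent of the run for which $\Phi(\tau)<0$. We then take one such $\tau$ as $\tau''$, fix its $N$, and choose $\tau'$ last.

Let $n_*=\lfloor1/\omega\rfloor$, which exceeds $l$ for small $\tau$. By (19), $|h_{n_*}|\le3$ and $|\zeta_{n_*}|\le2\sqrt\nu$. Put $s_n=\nu\sum_{j=n_*}^{n-1}\alpha_j$, and let $N$ be the last index with $s_N\le\pi$. The iteration reads

$$h_{n+1}=\alpha_n\big(1-\tfrac75\operatorname{Im}\zeta_n\big)+\beta_nh_n+\lambda_n(1-\omega)\tilde h_n,\tag{20}$$

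$$\zeta_{n+1}=\zeta_n+\nu\alpha_n\big[\tfrac75(1-h_n)-(1-i)\zeta_n\big]+\lambda_n(\tilde\zeta_n-\zeta_n).\tag{21}$$

We claim that, for small $\tau$,
$$e_n:=|\zeta_n-Z(s_n)|\le\tfrac1{200}\qquad(n_*\le n\le N).$$
This holds at $n_*$. Suppose it holds up to $n$. For $n_*\le j\le n$ we then have $|\zeta_j|\le3$, and (20) gives

$$|h_{j+1}|\le(1-\alpha_j-\lambda_j\omega)|h_j|+6\alpha_j.$$

In particular $|h_{j+1}|\le6$. Dividing by $j$ and summing gives
$$\underline\lambda\,\omega\sum_{j=n_*}^n\frac{|h_j|}{j}\le\frac{3+12a}{n_*}.$$
Since $\omega n_*\ge1/2$, it follows that $\sum_{j=n_*}^n\alpha_j|h_j|\le A$.

As $|1-(1-i)s|\le1$ for $s\in[0,1]$, (21) gives $e_{j+1}\le e_j+\frac75\nu\alpha_j|h_j|+\delta_j+O(\alpha_j^2)$. Also $\sum_{j=n_*}^N\alpha_j\le\pi/\nu+1$. Therefore

$$e_{n+1}\le2\sqrt\nu+\tfrac75\nu A+o(1)\qquad(\tau\to0),$$

uniformly in $n\le N$ and in the run. By (18), this completes the induction.

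For the indices with $s_n\in[\pi-d,\pi]$, the claim gives $1-\frac75\operatorname{Im}\zeta_n\le-0.013$. Suppose that $\tilde h_n\ge0$ at all of them. For small $\tau$, (20) then gives

$$h_{n+1}\le h_n+2\delta_n-0.013\,\alpha_n\le h_n-\alpha_n/100.$$

The weights $\alpha_n$ at these indices sum to at least $d/\nu-1$. By (18), $h_n$ falls by more than $12$, which contradicts $|h_n|\le6$. Hence $\Phi(\tau)<0$. ∎

**Theorem 4.1.** *Assume (C1)–(C3) and $\alpha_n=O(1/n)$. Consider the problem of Example 4.2, with $\nu$ as in Lemma 4.1. For every sequence of positive numbers $\eta_n$ there is a nonempty open set $U\subset\mathcal H$ with the following property. For each $t_0=t_1\in U$, there are errors $0\le\varepsilon_n\le\eta_n$ for which Algorithm 1 satisfies*

$$\liminf_{n\to\infty}\|t_n-q\|=0,\qquad\liminf_{n\to\infty}\operatorname{dist}(t_n,\Omega)=0.$$

*Since $\operatorname{dist}(q,\Omega)=1$, the sequence $\{t_n\}$ diverges. If $\theta=0$, one can also arrange that $u_n\ne v_n$ for all $n$.*

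*Proof.* Apply Lemma 4.1 for $m=1,2,\dots$ to obtain intervals $I_m=[\tau_m',\tau_m'']$ and integers $l_m,N_m$, with $\tau_1''\le\tau_1$ and $\tau_{m+1}''\le\tau_m'$. Call an index $m$ of a run *ready* if

$$\tilde h_m\ne0,\qquad\mu\tilde h_m^2<\eta_m\tau_m',\qquad\tau_m\ge\tau_m''.$$

Let $U$ consist of the points $(h,\zeta)$ of the open unit ball with $h>0$ and $\mu h^2<\eta_1\tau_1'$. For $t_0=t_1\in U$, the index $1$ is ready.

Suppose that the errors before a ready index $m$ have been chosen. For any $\tau\in I_m$, the error $\varepsilon_m=\mu D_m/(2\tau)$ lies in $(0,\eta_m]$ and produces $\tau_{m+1}=\tau$. Subsequent zero errors keep this step size, because $B_n=0$.

By Lemma 4.1 and the intermediate value theorem, there is a nonempty open set of $\tau\in I_m$ on which

$$0<\Phi(\tau)<1/m,\qquad\mu\,\Phi(\tau)^2<\min_{l_m\le n\le N_m}\eta_n\tau_n'.$$

Choose such a $\tau$, and let $m'\in[l_m,N_m]$ attain the minimum that defines $\Phi(\tau)$. Put $\varepsilon_n=0$ for $m<n<m'$. Then $m'$ is ready, $\|t_{l_m}-q\|\le1/m$, and $|h_{m'}|\le1/m+\delta_{m'}$. Repeating the construction from $m'$ proves both limit relations.

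Finally, let $\theta=0$. If $h_{m+1}\ne0$, then (20) and (21) show that, under the constant step $\tau$, each $h_n$ with $n>m$ is a polynomial in $1-\omega$ with leading coefficient $h_{m+1}\prod_{j=m+1}^{n-1}\lambda_j\ne0$. By avoiding finitely many values of $\tau$, we ensure $h_n\ne0$ for $m<n\le N_m+1$. Since $h_2>0$ for starting points in $U$, this can be done at every stage. ∎

**Remark 4.1.**

- The problem in Theorem 4.1 does not depend on $\{\eta_n\}$. Without errors, its step size never changes.
- Nonmonotone rules such as those of [19], which [1] proposes for future work, replace the entry $\tau_n$ in (5) by a larger number. This does not affect Example 4.1 with $n_j=j$, because there the quotient is smaller than $\tau_n$ at every iteration.
- All the results concern absolute errors in $B_n$. For a variational inequality with operator $\mathcal A$, one can evaluate $B_n$ as $\langle \mathcal Au_n-\mathcal Av_n,w_n-v_n\rangle$. Errors in the operator values then enter with the factor $\|w_n-v_n\|$. We make no claim about that model or about floating-point arithmetic.

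## 5. Conclusions

For $\alpha_n=O(1/n)$, the strong convergence theorem of [1] cannot be extended to any positive absolute tolerance in the denominator of its step size rule. Under (A1)–(A3), the weaker property that every strong limit is a solution holds for a nonincreasing tolerance $\{\eta_n\}$ exactly when $\sum2^{-n}\log(1/\eta_n)$ diverges. Persistent random errors that can be positive remove the bifunction from the limit altogether. Subtracting an error bound of size $o(\alpha_n)$ restores the original conclusion. We have not determined whether Theorem 4.1 extends to weights that decay more slowly than $1/n$.

## References

[1] Xie Z, Cai G, Tan B. Inertial subgradient extragradient method for solving pseudomonotone equilibrium problems and fixed point problems in Hilbert spaces. Optimization. 2024;73:1329–1354.

[2] Korpelevich GM. The extragradient method for finding saddle points and other problems. Ekonom Mat Metody. 1976;12:747–756.

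[3] Flåm SD, Antipin AS. Equilibrium programming using proximal-like algorithms. Math Program. 1997;78:29–41.

[4] Tran DQ, Dung ML, Nguyen VH. Extragradient algorithms extended to equilibrium problems. Optimization. 2008;57:749–776.

[5] Censor Y, Gibali A, Reich S. The subgradient extragradient method for solving variational inequalities in Hilbert space. J Optim Theory Appl. 2011;148:318–335.

[6] Yang J, Liu H. The subgradient extragradient method extended to pseudomonotone equilibrium problems and fixed point problems in Hilbert space. Optim Lett. 2020;14:1803–1816.

[7] Moudafi A. Viscosity approximation methods for fixed-points problems. J Math Anal Appl. 2000;241:46–55.

[8] Shen L, Kılınç-Karzan F. Parameter-free non-ergodic extragradient algorithms for solving monotone variational inequalities. arXiv:2604.07662; 2026.

[9] Xu HK. Iterative algorithms for nonlinear operators. J London Math Soc. 2002;66:240–256.

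[10] Boikanyo OA, Moroşanu G. A proximal point algorithm converging strongly for general errors. Optim Lett. 2010;4:635–641.

[11] Dong QL, Gibali A, Jiang D, Tang Y. Bounded perturbation resilience of extragradient-type methods and their applications. J Inequal Appl. 2017;2017:280.

[12] Zaslavski AJ. The extragradient method for solving variational inequalities in the presence of computational errors. J Optim Theory Appl. 2012;153:602–618.

[13] Berahas AS, Byrd RH, Nocedal J. Derivative-free optimization of noisy functions via quasi-Newton methods. SIAM J Optim. 2019;29:965–993.

[14] Sun S, Nocedal J. A trust region method for noisy unconstrained optimization. Math Program. 2023;202:445–472.

[15] Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations. arXiv:2612.09454; 2026.

[16] Brjuno AD. Analytic form of differential equations. Trans Moscow Math Soc. 1971;25:131–288.

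[17] Bauschke HH, Combettes PL. Convex analysis and monotone operator theory in Hilbert spaces. 2nd ed. Springer; 2017.

[18] Suzuki T. Strong convergence of Krasnoselskii and Mann's type sequences for one-parameter nonexpansive semigroups without Bochner integrals. J Math Anal Appl. 2005;305:227–239.

[19] Tan B, Cho SY, Yao JC. Accelerated inertial subgradient extragradient algorithms with non-monotonic step sizes for equilibrium problems and fixed point problems. J Nonlinear Var Anal. 2022;6:89–122.
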